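\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On approximating the characteristic function\\ of Brownian motion by short paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
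We determine how closely a random polygon with $n$ sides, or a random path of length $\sqrt{nt}$, can imitate Brownian motion of fixed dimension on $[0,t]$, $t\ge1$. Paths run forward in time, and the error is the uniform distance between matrix-valued characteristic functions, drift included, on the unit ball. Once $n/t$ exceeds a constant, the optimal error is $e^{-\Theta(n/t)}$ for $n\le t^2$ and $e^{-\Theta(\sqrt n\log(e\sqrt n/t))}$ for $n\ge t^2$. In particular, for $t=1$ and large length $a$ it is $e^{-\Theta(a\log a)}$. The same rate then holds for the Laplace transform, in contrast with the rate $e^{-\Theta(a^2\log a)}$ of Polyanskiy and Wu for a single Gaussian. The lower bound uses only $2\times2$ matrices. The upper bound rests on the existence of cubature formulas on Wiener space of degree $m$ whose paths have $O(m^2)$ sides and length $O(m)$; both orders are optimal. As a corollary we find, up to a constant factor, the number of gates that a universal forward-time random product formula needs to simulate a Lindblad equation with Hermitian jump operators.
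\end{abstract}

\section{Approximating Brownian motion}

Polyanskiy and Wu~\cite{PW20} proved that distributions on $[-a,a]$ approximate the Gaussian Laplace transform $e^{z^2/2}$ on the unit disk with optimal error $e^{-\Theta(a^2\log a)}$. Gauss--Hermite quadrature attains this rate and truncation does not. Our subject is the same problem for Wiener measure, where the bound on the support becomes a bound on the length of a path and $z$ becomes a tuple of matrices.

Fix $d\ge1$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. A \emph{path} is a continuous curve $\gamma=(\gamma^0,\ldots,\gamma^d)$ of bounded variation that starts at the origin and whose time coordinate $\gamma^0$ is nondecreasing. Its \emph{duration} $\tau(\gamma)$ is the final value of $\gamma^0$, and its \emph{length} $\ell(\gamma)$ is the sum of the total variations of $\gamma^1,\ldots,\gamma^d$. We write $N(\gamma)$ for its number of sides, which is infinite unless $\gamma$ is a polygon.

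For complex square matrices $A=(A_0,\ldots,A_d)$, let $U_\gamma(A)$ be the terminal value of the solution of $dU=U\sum_iA_i\,d\gamma^i$ started at the identity. The \emph{Laplace transform} of a law $\pi$ on paths is $L_\pi(A)\eqdef\EE_\pi U_\gamma(A)$. Its restriction to skew-Hermitian matrices is the \emph{characteristic function} of Chevyrev and Lyons~\cite{CL16}. For the Brownian path $(s,B_s)_{s\le t}$, with integrals in the Stratonovich sense, the transform is $e^{t\calL(A)}$, where
$$\calL(A)\eqdef A_0+\frac12\sum_{i=1}^dA_i^2\,.$$
For a law $\pi$ on paths of duration $t$ we therefore set
\begin{equation}\label{eq:Delta}
\Delta(\pi)\eqdef\sup_A\big\|L_\pi(A)-e^{t\calL(A)}\big\|\,,
\end{equation}
where the supremum is over skew-Hermitian matrices of any size with operator norms $\|A_i\|\le1$.

The obvious candidate for $\pi$ is the polygonal interpolation of $B$. If one wants to follow the Brownian trajectory itself, nothing does better, as the following elementary fact shows.

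\begin{proposition}
Let $d=1$ and $a\ge1$. Any random function $X$ on $[0,1]$ with expected total variation at most $a$, coupled with $B$ in any way, satisfies $\EE\int_0^1|X_s-B_s|\,ds\ge c/a$. Interpolating $B$ on $\lfloor a^2\rfloor$ equal intervals attains this order.
\end{proposition}
\begin{proof}
Integrating the triangle inequality for increments over a lag $h$ gives
$$(1-h)\sqrt{2h/\pi}\le ha+2\,\EE\int_0^1|X_s-B_s|\,ds\,,$$
and we take $h=1/(16a^2)$. Interpolation on $n$ intervals has expected variation $\sqrt{2n/\pi}$, and its error at each time has variance at most $1/(4n)$.
\end{proof}

For the distance~\eqref{eq:Delta}, interpolation is only polynomially accurate (Remark~\ref{rmk:polygon}), while the best law is exponentially accurate. Our main result identifies the exponent for every duration and budget. Define
$$\kappa(n,t)\eqdef\min\Big\{\frac nt,\sqrt n\Big\}\,\log\Big(e+\frac{\sqrt n}{t}\Big)\,.$$

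\begin{theorem}\label{th:main}
Let $n\ge t\ge1$. If $\pi$ is a law on paths of duration $t$ with $\EE_\pi N\le n$ or $\EE_\pi\ell\le\sqrt{nt}$, then
\begin{equation}\label{eq:lower}
\Delta(\pi)\ge e^{-C\kappa(n,t)}\,,
\end{equation}
even if the supremum in~\eqref{eq:Delta} is restricted to $2\times2$ matrices.

Conversely, if $n\ge Ct$, there is a finitely supported law $\pi$ on paths of duration $t$, each with $N\le n$ and $\ell\le\sqrt{nt}$, such that
\begin{equation}\label{eq:upper}
\Delta(\pi)\le e^{-c\kappa(n,t)}\,.
\end{equation}
If $n\ge Ct^2$, then~\eqref{eq:upper} holds with the supremum taken over all matrices with $\|A_i\|\le1$.
\end{theorem}

\begin{remark}
By Brownian scaling, $\sqrt t$ plays the role of the radius of the disk in~\cite{PW20}. For $t=1$ and length $a\ge C$, the optimal error is $e^{-\Theta(a\log a)}$ for both transforms, so noncommutativity costs a factor $a$ in the exponent. Over long times a second regime appears. Paths of average speed $v$, where $C\le v\le\sqrt t$, have optimal error $e^{-\Theta(v^2)}$, uniformly in $t$.
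\end{remark}

The role of Gauss--Hermite quadrature is played by a cubature formula on Wiener space. For a word $w=i_1\cdots i_k$ in the letters $0,\ldots,d$, let
$$S_w(\gamma)\eqdef\int_{s_1<\cdots<s_k}d\gamma^{i_1}_{s_1}\cdots d\gamma^{i_k}_{s_k}\,.$$
The \emph{degree} $|w|$ is the number of letters, with each $0$ counted twice. A law on paths of duration one is a \emph{cubature formula of degree $m$} if every $S_w$ with $|w|\le m$ is integrable and has the same mean as under Brownian motion~\cite{LV04}.

Our formulas are made of coin tosses. A \emph{step} of duration $h$ goes from the origin to $(h,\sqrt h\,x)$, where $x\in\{\pm1\}^d$. We fix either of two shapes for all steps: the straight segment, or the staircase that changes the coordinates $0,\ldots,d$ one at a time. A \emph{walk} is a concatenation of steps, whose durations may differ. By Cauchy--Schwarz, a walk of duration $t$ with $k$ steps has
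\begin{equation}\label{eq:walk}
N\le(d+1)k\,,\qquad\ell\le d\sqrt{kt}\,.
\end{equation}

\begin{theorem}\label{th:cub}
For every $m\ge1$ there is a cubature formula of degree $m$ supported on finitely many walks with at most $Cm^2$ steps, and hence of length at most $Cm$. Conversely, every cubature formula of degree $m\ge8$ has $\EE N\ge cm^2$ and $\EE\ell\ge cm$.
\end{theorem}

\begin{remark}
Cubature on Wiener space is due to Lyons and Victoir~\cite{LV04} and, in a closely related form, Kusuoka~\cite{Kus04}. A formula of degree $m$ gives a weak scheme of order $(m-1)/2$ for smooth stochastic differential equations, in which each side of the path costs one ordinary differential equation. Existence in every degree follows from Tchakaloff's theorem. Hayakawa and Tanaka~\cite{HT22} showed that the time coordinate can be kept monotone and the paths polygonal. These proofs give no bound on $N$ or $\ell$. For explicit formulas of degree five and seven see~\cite{LV04,NV08,FHLL24}, and for numerical constructions of higher degree see~\cite{KCF26}. Our proof uses convex separation. It does not provide an efficient sampler, and its constants are large.
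\end{remark}

Section~\ref{sec:lower} proves both lower bounds. Section~\ref{sec:cub} constructs the cubature formulas, and Section~\ref{sec:long} deduces~\eqref{eq:upper}. Section~\ref{sec:gates} gives an application.

\section{Lower bounds from $2\times2$ matrices}\label{sec:lower}

Time lags are nonnegative, and a polynomial of degree $k$ resolves the scale $k^{-2}$ at an endpoint of an interval. For this reason slowly varying test functions can detect very short increments.

Let $X_s$ be the value of $\gamma^1$ at the last instant when $\gamma^0=s$. For functions $g$ and $\psi$ put
$$J_\pi(g,\psi)\eqdef\frac1t\,\EE_\pi\int_0^t\!\int_0^{t-h}g(h)\,\psi(X_{s+h}-X_s)\,ds\,dh\,,$$
and let $J_B$ be the same quantity for Brownian motion. In this section $\Delta$ denotes the supremum in~\eqref{eq:Delta} over $2\times2$ matrices. We may assume that $\Delta\le1$.

\begin{lemma}\label{lem:qubit}
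If $g(h)=e^{-\lambda h}$ with $1\le\lambda\le6$, and $\psi(x)=e^{i\xi x}$ with $-1\le\xi\le1$, then $|J_\pi-J_B|\le C\Delta^c$.
\end{lemma}
\begin{proof}
For $0<\theta\le\frac12$ and complex $\lambda$ take
$$A_0=\begin{pmatrix}0&\theta\\-\theta&-\lambda\end{pmatrix},\qquad A_1=\begin{pmatrix}0&0\\0&i\xi\end{pmatrix},\qquad A_2=\cdots=A_d=0\,.$$
Let $F(\lambda)$ be the upper left entry of $L_\pi(A)-e^{t\calL(A)}$. If $\Re\lambda\ge0$, then $U_\gamma(A)$ is a contraction, because $\gamma^0$ is nondecreasing; so is $e^{t\calL(A)}$. Thus $F$ is holomorphic in the right half-plane, continuous up to the boundary, and bounded by $2$. On the boundary segment $[-i/2,i/2]$ we have $|F|\le\Delta$. The two-constants theorem gives $|F|\le2\Delta^{c}$ on $[1,6]$.

Expanding in $\theta$, the upper left entry of $U_\gamma(A)$ equals
$$\sum_{k\ge0}(-\theta^2)^k\int_{0<s_1<\cdots<s_{2k}<t}\ \prod_{l=1}^kg(s_{2l}-s_{2l-1})\,\psi(X_{s_{2l}}-X_{s_{2l-1}})\,ds\,.$$
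The same formula holds for the Brownian path. For $\lambda\ge1$ the $k$-th term has modulus at most $\vartheta^k/k!$, where $\vartheta=\theta^2t$. Hence
$$\vartheta\,|J_\pi-J_B|\le2\Delta^c+2\vartheta^2\qquad\text{for all }0<\vartheta\le\tfrac14\,.$$
Optimizing over $\vartheta$ proves the lemma.
\end{proof}

\begin{remark}\label{rmk:polygon}
Let $t=1$ and let $\pi$ be the interpolation of $B$ on $n$ equal intervals. Then $X_{s+h}-X_s$ is centered Gaussian with variance at most $\min\{h,nh^2\}$. For $\lambda=\xi=1$ this gives $J_\pi-J_B\ge cn^{-2}$, and so $\Delta\ge cn^{-C}$.
\end{remark}

\begin{proof}[Proof of~\eqref{eq:lower}]
For an integer $k\ge1$ define the polynomial $G_k$, of degree $4(k-1)$, by
$$G_k(\sin^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^8\,.$$
It satisfies $0\le G_k(y)\le\min\{1,(k^2y)^{-4}\}$ on $[0,1]$ and $G_k\ge c$ on $[0,k^{-2}]$. Since it is bounded by one on $[0,1]$, its coefficients have absolute sum at most $C^k$. Put
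$$g(h)=e^{-2h}\,G_k\Big(\frac{1-e^{-h/k}}{1-e^{-t/k}}\Big)\,,\qquad\rho=\frac{\min\{t,k\}}{k^2}\in[k^{-2},1]\,.$$
The argument of $G_k$ is comparable to $h/\min\{t,k\}$ for $h\le\min\{t,k\}$, and is at least $c$ for larger $h$. Therefore
\begin{equation}\label{eq:kernel}
0\le g(h)\le C\min\{1,(\rho/h)^4\}\ \text{ on }[0,t]\,,\qquad g\ge c\ \text{ on }[0,c\rho]\,.
\end{equation}

Take $\psi(x)=\sin(x/4)$, and consider $I_2=J(g,\psi^2)$, $I_4=J(g,\psi^4)$ and
$$I'=\frac12J\big(g(\cdot/2),\psi^2(\cdot/2)\big)=\frac1t\,\EE\int_0^{t/2}\!\int_0^{t-2h}g(h)\,\psi^2\Big(\frac{X_{s+2h}-X_s}{2}\Big)ds\,dh\,.$$
For scalar Brownian motion, $\EE\psi^4(B_h)\le h^2$ and
$$\EE\psi^2(B_h)-\EE\psi^2(B_{2h}/2)=\tfrac12(e^{-h/16}-e^{-h/8})\,.$$
By~\eqref{eq:kernel}, the Brownian values thus obey
\begin{equation}\label{eq:I}
I_2-I'\ge c\rho^2\,,\qquad I_4\le C\rho^3\,.
\end{equation}
Each of $I_2,I_4,I'$ is a linear combination of the quantities in Lemma~\ref{lem:qubit}, with coefficients of absolute sum at most $(C(1+k/t))^{4k}$. Suppose that
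\begin{equation}\label{eq:small}
\Delta\le(e+k/t)^{-C'k}
\end{equation}
for a sufficiently large constant $C'$. Then~\eqref{eq:I} holds for $\pi$ as well, with different constants.

Let $\mu$ be the measure $t^{-1}g(h)\,ds\,dh\,d\pi$ on $\{s,h\ge0,\ s+h\le t\}$, and let $Y=\psi(X_{s+h}-X_s)$. Since $\int|X_{s+h}-X_s|\,ds\le h\ell$, we have $\int|Y|\,d\mu\le C\rho^2\,\EE\ell/t$. H\"older's inequality $I_2^3\le(\int|Y|\,d\mu)^2I_4$ now yields
\begin{equation}\label{eq:len}
(\EE\ell)^2\ge ct^2/\rho\,.
\end{equation}

Next suppose that the paths are polygons. Let $E$ be the event that $[s,s+2h]$ contains the time of a vertex, the two endpoints of the path included. Then $\mu(E)\le C\rho^2\,\EE N/t$. Off $E$ we have $s+2h<t$ and $X_{s+2h}-X_s=2(X_{s+h}-X_s)$. It follows that $\int_EY^2d\mu\ge I_2-I'$. Cauchy--Schwarz gives $c\rho^4\le\mu(E)I_4$, that is,
\begin{equation}\label{eq:sides}
\EE N\ge ct/\rho\,.
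\end{equation}

Under either hypothesis of the theorem we obtain $n\ge ct/\rho=c\max\{tk,k^2\}$. This is false for $k=\lceil C\min\{n/t,\sqrt n\}\rceil$. So~\eqref{eq:small} fails for that $k$, which proves~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:cub}]
Take $t=1$, $k=\lfloor m/8\rfloor$, $\rho=k^{-2}$, $g=G_k$ and $\psi(x)=x$. Then~\eqref{eq:kernel} holds, and so does~\eqref{eq:I} for Brownian motion. The integrals defining $I_2,I_4,I'$ are now linear combinations of the $S_w$ with $|w|\le8k$. The cubature formula therefore satisfies~\eqref{eq:I}, and \eqref{eq:len}--\eqref{eq:sides} follow as before.
\end{proof}

\section{Cubature with $O(m^2)$ steps}\label{sec:cub}

A single random step is exact to degree three. We cancel its error in higher degrees by occasionally replacing it with a longer block, drawn from a reweighted cubature formula of smaller degree. A run of such steps and blocks is exponentially accurate, and one last reweighting makes it exact.

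\subsection{Signatures and polynomials}

Let $e_0,\ldots,e_d$ be noncommuting variables, and let $S(\gamma)=\sum_wS_w(\gamma)e_w$ be the \emph{signature}. For a series $\alpha=\sum_w\alpha_we_w$, let $\alpha_{(j)}$ be its part of degree $j$, and let $\|\alpha\|_1$, $\|\alpha\|_2$ be the norms of its coefficient sequence. Note that $\|\alpha\alpha'\|_p\le\|\alpha\|_p\|\alpha'\|_1$ for $p=1,2$.

For real $r$, the dilation $\delta_r$ multiplies $e_w$ by $r^{|w|}$. It acts on paths, and hence on measures, by multiplying time by $r^2$ and space by $r$. Thus $S(\delta_r\gamma)=\delta_rS(\gamma)$. Put $\calL=e_0+\frac12\sum_{i\ge1}e_i^2$ and $T=e^{\calL}$.

Let $V_m$ be the space of real \emph{polynomials} $u=\sum_{|w|\le m}u_wS_w$. We write $\langle u,\alpha\rangle=\sum_wu_w\alpha_w$ and $\delta_ru=u\circ\delta_r$. The part of $u$ of degree $j$ is $u_{(j)}$, and $|u|_j=\max_{|w|=j}|u_w|$. The symbols $\EE_B$ and $\|\cdot\|_{L^p}$ refer to the Brownian path of duration one. We use the following standard facts~\cite{LV04,FV10}.
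\begin{itemize}
\item The signature of a concatenation is the product of the signatures.
\item A product $S_{w_1}\cdots S_{w_q}$ is the sum of $S_w$ over all interleavings $w$ of $w_1,\ldots,w_q$, counted with multiplicity.
\item The Brownian path of duration $s$ has expected signature $e^{s\calL}$.
\item Every $u\in V_m$ lies in the sum of the Wiener chaoses of order at most $m$. Hence $\|u\|_{L^4}\le3^{m/2}\|u\|_{L^2}$ by hypercontractivity~\cite[Chapter~5]{Jan97}.
\end{itemize}

Splitting $S$ into even and odd degrees and applying the parallelogram law gives
\begin{equation}\label{eq:par}
\tfrac12\big(\|\alpha\,\delta_rS\|_2^2+\|\alpha\,\delta_{-r}S\|_2^2\big)\le(1+4r^2\|S\|_1^2)\,\|\alpha\|_2^2\,,\qquad|r|\le1\,.
\end{equation}
Let $W$ be the uniform law on the $2^d$ steps of duration one. It is invariant under $\delta_{-1}$ and is a cubature formula of degree three. Using~\eqref{eq:par} for $|r|\le1$ and $\|\delta_rS\|_1\le e^{r^2+d|r|}$ for $|r|\ge1$, we can fix $\Lambda=\Lambda(d)$ such that
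\begin{equation}\label{eq:step}
\EE_W\|\alpha\,\delta_rS\|_2^2\le e^{(\Lambda-1)r^2}\|\alpha\|_2^2\qquad\text{for all }r,\alpha\,.
\end{equation}

We prove Theorem~\ref{th:cub} by induction, together with a subgaussian bound.

\begin{proposition}\label{prop:ind}
There is $\Gamma=\Gamma(d)$ such that for each $m\ge1$ some cubature formula $Q_m$ of degree $m$, supported on finitely many walks with at most $\Gamma m^2$ steps, satisfies
\begin{equation}\label{eq:sg}
\EE_{Q_m}\|\alpha\,\delta_rS\|_2^2\le(2-2^{-m})\,e^{\Lambda r^2}\|\alpha\|_2^2\qquad\text{for all }r,\alpha\,.
\end{equation}
\end{proposition}

Call a law \emph{tame} if $\EE\|\delta_rS\|_2^2\le2e^{\Lambda r^2}$ for all $r$. There are at most $(d+1)^j$ words of degree $j$. Taking $r^2=j$, we find $C_0=C_0(d)$ such that every tame law satisfies
\begin{equation}\label{eq:tame}
\big(\EE\|S_{(j)}\|_1^2\big)^{1/2}\le(C_0/j)^{j/2}\quad(j\ge1)\,,\qquad\EE\|\delta_rS\|_1^2\le Ce^{Cr^2}\,.
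\end{equation}
Since $\|\delta_rT\|_1\le e^{(1+d/2)r^2}$, we may also assume that $\|T_{(j)}\|_1\le(C_0/j)^{j/2}$. Define
$$[u]\eqdef|u|_0+\sum_{j\ge1}(C_0/j)^{j/2}|u|_j\,.$$
If $Q$ is a tame cubature formula of degree $k$, then
\begin{equation}\label{eq:mean}
|\EE_Qu|\le[u]\,,\qquad|\EE_Qu-\EE_Bu|\le2^{-k}[\delta_2u]\,.
\end{equation}
The letters of a word $w$ can be distributed among $q$ factors in at most $q^{|w|}$ ways. Hence, for polynomials $u,v$ and a homogeneous polynomial $F$ of degree $j\ge1$,
\begin{equation}\label{eq:prod}
[uv]\le[\delta_2u]\,[\delta_2v]\,,\qquad[F^q]\le(q^{j/2}[F])^q\,.
\end{equation}

\begin{lemma}\label{lem:coef}
If $p$ is homogeneous of degree $j\ge1$, then $|p|_j\le(Cj)^{j/2}\|p\|_{L^1}$. In particular, $[p]\le C^j\|p\|_{L^1}$.
\end{lemma}
\begin{proof}
Put $\alpha^i=\sqrt{\pi/2}\;\EE_B[\sign(B^i_1)S]$ for $i\ge1$, and $\alpha^0=T-1-\frac12\sum_{i\ge1}(\alpha^i)^2$. Each $\alpha^i$ equals $e_i$ plus terms of higher degree. So for a word $w=i_1\cdots i_k$ of degree $j$ we have $p_w=\langle p,\alpha^{i_1}\cdots\alpha^{i_k}\rangle$. By independence of increments, this product is a linear combination of series $\EE[\varphi\,S]$, where $|\varphi|\le1$ and the Brownian path has duration $s\le j$. The coefficients have absolute sum at most $C^j$. Finally, $|\langle p,\EE[\varphi\,S]\rangle|\le s^{j/2}\|p\|_{L^1}$ by scaling.
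\end{proof}

\begin{lemma}\label{lem:poly}
Let $1\le j\le M$ be integers. If a polynomial $\Pi$ in one variable has degree at most $M$ and $|\Pi(s)|\le(1+|s|/j)^{3j}e^{2s^2/M}$ on $[-M,M]$, then its coefficient of $s^j$ has modulus at most $(C/j)^j$.
\end{lemma}
\begin{proof}
The function $f(z)=\Pi(M\sin(z/M))\cos^{4M}(z/M)$ is a trigonometric sum with frequencies in $[-5,5]$, and $|f(x)|\le(1+|x|/j)^{3j}$ for real $x$. Apply the maximum principle to the bounded functions $f(z)e^{\pm5iz}(1\mp iz/j)^{-3j}$ in the upper and lower half-planes. This gives $|f(z)|\le C^j$ for $|z|\le j$.

If $s$ is complex and $|s|=j/2$, then $z=M\arcsin(s/M)$ satisfies $|z|\le j$ and $|\cos^{4M}(z/M)|=|1-s^2/M^2|^{2M}\ge e^{-j}$. So $|\Pi|\le C^j$ on this circle, and Cauchy's estimate finishes the proof.
\end{proof}

\subsection{Two ways of reweighting}

The first lemma turns an exponentially accurate law into an exact one, and removes an exponentially rare event at the same time. Hypercontractivity was used to place a mean inside a convex hull in~\cite{HOL23}.

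\begin{lemma}\label{lem:exact}
There is $C_1=C_1(d)$ with the following property. Let $P$ be a finitely supported law on paths of duration one, and let $G$ be a set of paths. If
\begin{equation}\label{eq:almost}
\|\delta_{\sqrt m}(\EE_PS-T)\|_1\le e^{-C_1m}\,,\qquad P(G^c)\le e^{-12m}\,,
\end{equation}
then there is a cubature formula $Q\le(1+2^{-m-1})P$ of degree $m$ supported on $G$.
\end{lemma}
\begin{proof}
For $f\in V_{4m}$ put $\tilde f(\gamma)=\langle f,S(\gamma)e^{(1-\tau(\gamma))\calL}\rangle$. Since $\tau=S_0$, the product rule shows that $\tilde f\in V_{4m}$. It agrees with $f$ on paths of duration one. Along Brownian motion it is the martingale with terminal value $f$, so $\|\delta_s\tilde f\|_{L^1}\le\|f\|_{L^1}$ for $|s|\le1$.

Apply Lemma~\ref{lem:poly} with $M=4m$ to $s\mapsto\EE_B[\sign(\tilde f_{(j)})\,\delta_{s/M}\tilde f]$. We get $\|\tilde f_{(j)}\|_{L^1}\le(Cm/j)^j\|f\|_{L^1}$. By Lemma~\ref{lem:coef},
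$$|\tilde f|_j\le m^{j/2}(Cm/j)^{j/2}\|f\|_{L^1}\le m^{j/2}e^{Cm}\|f\|_{L^1}\,,\qquad j\ge1\,.$$
For large enough $C_1$ it follows that
$$|\EE_Pf-\EE_Bf|\le e^{-6m}\|f\|_{L^1}\,,\qquad f\in V_{4m}\,.$$

Let $p\in V_m$ with $\|p\|_{L^2}=1$. Taking $f=p^2$ and $f=p^4$ gives $\frac12\le\EE_Pp^2\le2$ and $\EE_Pp^4\le2\cdot9^m$. By H\"older's inequality, $\EE_P|p|\ge3^{-m}/4$ and $\EE_P[|p|1_{G^c}]\le\sqrt2e^{-6m}$. Hence
$$|\EE_Bp-\EE_P[p1_G]|\le(1+\sqrt2)e^{-6m}\le2^{-m-1}\,\EE_P[|p|1_G]\,.$$
The outer inequality extends to all $p\in V_m$ by homogeneity; if $\|p\|_{L^2}=0$, then $\EE_Pp^2=0$ and both sides vanish. By Hahn--Banach there is a function $\xi$ with $|\xi|\le2^{-m-1}$ such that $\EE_Bp=\EE_P[p(1+\xi)1_G]$ on $V_m$. Take $Q=(1+\xi)1_GP$, which has mass one because $1\in V_m$.
\end{proof}

The second lemma is the main step. Its constants do not depend on the degree $M$ to which the correction is exact.

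\begin{lemma}\label{lem:block}
There are an integer $D_0$ and a constant $C_2$, depending only on $d$, with the following property. Let $M\ge1$, and let $R_k$ be a finitely supported tame cubature formula of degree $D_0k$ for $k=1,\ldots,M$. Put $\omega(k)=k^2e^{k^2/M}$. For each $0<\eta\le1$ there is a finite convex combination $\nu'$ of measures
\begin{equation}\label{eq:comp}
\frac{\delta_s(\xi R_k)+\delta_{-s}(\xi R_k)}{2\,\omega(k)}\,,\qquad0<s\le k\le M\,,
\end{equation}
with densities $0\le\xi\le1$, such that for $\nu=\delta_\eta W+C_2\eta^4\nu'$ the series $\int(Se^{-\tau\calL}-1)\,d\nu$ has no terms of degree at most $M$.
\end{lemma}
\begin{proof}
Let $\calU=\{u\in V_M:\EE_B\,\delta_su=0\text{ for all }s\}$. Its elements have no constant term. Every coefficient of degree at most $M$ of $Se^{-\tau\calL}-1$ belongs to $\calU$, so it suffices to make $\nu$ annihilate $\calU$. For $u\in\calU$ define
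$$\calN=\max_{1\le k\le M}\ \max_{|s|\le k}\frac{\EE_{R_k}|\delta_su|}{\omega(k)}\,,\qquad\calM=\max_{1\le j\le M}(j/b)^j\|u_{(j)}\|_{L^2}\,.$$
Here $b\ge1$ will be chosen shortly; until then, constants do not depend on $b$ or $D_0$. Lemma~\ref{lem:coef} gives $C_3\ge1$ such that
\begin{equation}\label{eq:growth}
[\delta_{4s}u]\le\calM\sum_{j\ge1}(C_3b|s|/j)^j\le\calM e^{C_3b|s|}\,.
\end{equation}
Let $D_0$ be the least integer with $2^{D_0}\ge2e^{C_3b}$.

\emph{A Bernstein inequality.} We claim that $\calM\le\calN$ for a suitable $b$. Assume $\calM>0$, and let $j$ attain the maximum defining $\calM$. Put $F=u_{(j)}/\|u_{(j)}\|_{L^2}$, so that $[F]\le C^j$. The polynomial $\Pi(s)=\EE_B[F\,\delta_su]$ has degree at most $M$, and its coefficient of $s^j$ is $\|u_{(j)}\|_{L^2}$.

Fix $|s|\le M$, and put $v=\delta_su$ and $k=\max\{j,\lceil|s|\rceil\}$. By~\eqref{eq:mean}, \eqref{eq:prod} and~\eqref{eq:growth},
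$$|\Pi(s)-\EE_{R_k}Fv|\le2^{-D_0k}[\delta_4F][\delta_4v]\le C^j\calM\,.$$
Let $q=\lceil C_3bk/j\rceil$ and $\theta=e^j(2q)^{j/2}[F]$. Since $|F|\le\theta+\theta^{1-q}|F|^q$, the same three estimates give
\begin{align*}
\EE_{R_k}|Fv|&\le\theta\,\omega(k)\calN+\theta^{1-q}[F^{2q}]^{1/2}[v^2]^{1/2}\\
&\le\theta\big(\omega(k)\calN+e^{-qj}[\delta_2v]\big)\le\theta\big(\omega(k)\calN+\calM\big)\,.
\end{align*}
From $k\le j+|s|$ we get
$$\theta\le(C\sqrt b)^j(1+|s|/j)^{j/2}\,,\qquad\omega(k)\le C^j(1+|s|/j)^2e^{2s^2/M}\,.$$
Lemma~\ref{lem:poly} now yields $\|u_{(j)}\|_{L^2}\le(C_4\sqrt b/j)^j(\calN+\calM)$, with $C_4\ge1$ independent of $b$. Equivalently,
$$\calM\le(C_4/\sqrt b)^j(\calN+\calM)\,.$$
Choosing $b=4C_4^2$ proves the claim and fixes $D_0$.

\emph{Separation.} Define $\calN^+$ like $\calN$, with the positive part of $\delta_su$ in place of its absolute value. For $|s|\le k$ we have, since $\EE_B\delta_su=0$,
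$$|\EE_{R_k}\delta_su|\le2^{-D_0k}[\delta_{2s}u]\le\calN/2\,.$$
The identity $|x|=2x^+-x$ then gives $\calN\le4\calN^+$. Because $W$ is tame and exact to degree three,
\begin{equation}\label{eq:dom}
-\EE_W\delta_\eta u\le2\eta^4[u]\le C_2\eta^4\calN^+\qquad\text{for all }u\in\calU\,.
\end{equation}

On the finite-dimensional space $\calU$, the quantity $\calN^+$ is the support function of the compact set of linear functionals
$$u\mapsto\omega(k)^{-1}\EE_{R_k}[\xi\,\delta_su]\,,\qquad|s|\le k\le M,\quad0\le\xi\le1\,.$$
By~\eqref{eq:dom}, the functional $u\mapsto-\EE_W\delta_\eta u/(C_2\eta^4)$ is a finite convex combination of these. A term with $s=0$ vanishes on $\calU$ and can be replaced by one with $s=1$ and $\xi=0$. Both $\calU$ and $W$ are invariant under $\delta_{-1}$, so we may average over the sign of $s$. This produces $\nu'$.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
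Put $D=52D_0^2$. We will choose a large $K$, then a small $\eta$, then $m_0\ge D$, and finally $\Gamma$. The constants denoted by $C$ below do not depend on these four parameters.

For $m\le m_0$, let $P$ be the walk with $k$ independent uniform steps of duration $1/k$. As $k\to\infty$, its expected signature $(\delta_{1/\sqrt k}\,\EE_WS)^k$ tends to $T$ in the norm of~\eqref{eq:almost}. For large $k$, Lemma~\ref{lem:exact} gives a formula $Q_m$, and~\eqref{eq:sg} follows from~\eqref{eq:step}. We take $\Gamma$ large enough to cover these finitely many cases.

Now let $m>m_0$ and $M=\lceil m/D\rceil\le2m/D$. Since $D_0M<m$, the formulas $R_k=Q_{D_0k}$ are available for $k\le M$. Let $\nu$ be given by Lemma~\ref{lem:block}. For small $\eta$ we have $C_2\eta^4\le1$, so the mass of $\nu$ lies in $[1,2]$. Put $\sigma=1/(M\sqrt K)$, and draw independent \emph{blocks} $Y_1,Y_2,\ldots$ from $\delta_\sigma\nu$, normalized to mass one. Every block has duration at most $1/K$. With probability at least $\frac12$ it is a single step of duration
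$$h=\frac{\eta^2}{KM^2}\,.$$

Let $Z_i$ be the concatenation of the first $i$ blocks, and let $\iota$ be the first $i$ with $\tau(Z_i)>1-1/K$. This stopping time is bounded, and $\tau(Z_\iota)\le1$. Append to $Z_\iota$ an independent sample of $Q_M$, dilated to fill the remaining time. The law $P$ of the result is finitely supported on walks of duration one. We check three properties of $P$.

\emph{Subgaussianity.} Let $\|\alpha\|_2=1$, and consider
\begin{equation}\label{eq:super}
\int\big(e^{-\Lambda r^2\tau}\|\alpha\,\delta_rS\|_2^2-1\big)\,d\nu\,.
\end{equation}
By~\eqref{eq:step}, the part $\delta_\eta W$ contributes at most $e^{-r^2\eta^2}-1\le-\frac12\eta^2\min\{1,r^2\}$. The integral against a measure~\eqref{eq:comp} is at most
$$C\min\{1,r^2s^2\}/\omega(k)\le C\min\{1,r^2\}\,.$$
Here we use~\eqref{eq:sg} when $|rs|\ge1$, and~\eqref{eq:par} with~\eqref{eq:tame} when $|rs|\le1$. These measures enter $\nu$ with total weight $C_2\eta^4$, so~\eqref{eq:super} is nonpositive for small $\eta$, uniformly in $r$ and $\alpha$.

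It follows that $e^{-\Lambda r^2\tau(Z_i)}\|\alpha\,\delta_rS(Z_i)\|_2^2$ is a supermartingale. By optional stopping, every $Z_{i\wedge\iota}$ has a tame law, and
\begin{equation}\label{eq:sgP}
\EE_P\|\alpha\,\delta_rS\|_2^2\le(2-2^{-M})\,e^{\Lambda r^2}\|\alpha\|_2^2\,.
\end{equation}

\emph{Number of steps.} Write $\#\gamma$ for the number of steps, and put $\theta=1/(D_0^2\Gamma M)$. A walk in the support of~\eqref{eq:comp} has $\theta\,\#\gamma\le k^2/M$, so $e^{\theta\#\gamma}-1\le\omega(k)/M$. If $\eta^2\le1/(4C_2K)$ and $\Gamma\ge2K/\eta^2$, then $\theta\le Mh/2$ and
$$\int\big(e^{\theta\#\gamma-M\tau(\gamma)}-1\big)\,d(\delta_\sigma\nu)\le e^{\theta-Mh}-1+\frac{C_2\eta^4}{M}\le-\frac{\eta^2}{4KM}+\frac{C_2\eta^4}{M}\le0\,.$$
Optional stopping gives $\EE e^{\theta\#Z_\iota}\le e^M$. The appended walk has at most $\Gamma M^2\le\Gamma m^2/2$ steps. Hence
\begin{equation}\label{eq:tail}
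P(\#\gamma>\Gamma m^2)\le\exp\Big(M-\frac{m^2}{2D_0^2M}\Big)\le e^{-12m}\,.
\end{equation}

\emph{Accuracy.} Let $r=\sqrt m$ and $\calE=\EE[S(Y_1)e^{-\tau(Y_1)\calL}]-1$. By Lemma~\ref{lem:block}, $\calE$ has no terms of degree at most $M$. The law of $\delta_{\sqrt K}Y_1$ is dominated by a combination, of total weight at most two, of tame laws on paths of duration at most one. So~\eqref{eq:tame} gives
$$\|\delta_r\calE\|_1\le K^{-M/2}\|\delta_{r\sqrt K}\,\calE\|_1\le K^{-M/2}e^{Cm}\,.$$
Summing the increments up to the stopping time, we have
$$\EE\big[S(Z_\iota)e^{(1-\tau(Z_\iota))\calL}\big]-T=\sum_{i\ge0}\EE\big[1_{\{i<\iota\}}\,S(Z_i)\,\calE\,e^{(1-\tau(Z_i))\calL}\big]\,.$$
Apply $\delta_r$ and take $\|\cdot\|_1$. By Cauchy--Schwarz and the tameness of $Z_{i\wedge\iota}$, the result is at most
$$K^{-M/2}e^{Cm}\sum_{i\ge0}\PP(\iota>i)^{1/2}\,.$$
If $\iota>i$, at most $1/h$ of the first $i$ blocks are steps of duration $h$. Thus $\PP(\iota>i)\le\min\{1,2^{1/h}(3/4)^i\}$, and the sum is at most $C/h$.

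The appended walk has duration $s\le1/K$. Its expected signature differs from $e^{s\calL}$ by $\delta_{\sqrt s}(\EE_{Q_M}S-T)$, and
$$\|\delta_{r\sqrt s}(\EE_{Q_M}S-T)\|_1\le K^{-M/2}e^{Cm}\,.$$
Together with $\EE\|\delta_rS(Z_\iota)\|_1\le e^{Cm}$, these estimates give
\begin{equation}\label{eq:acc}
\|\delta_{\sqrt m}(\EE_PS-T)\|_1\le h^{-1}K^{-m/D}e^{C_5m}\,,
\end{equation}
where $C_5$ does not depend on $K,\eta,m_0,\Gamma$.

Choose $K=e^{D(C_1+C_5+1)}$, and then $\eta$ as required above. Choose $m_0$ so that $Km^2/\eta^2\le e^m$ for $m>m_0$, and then choose $\Gamma$. By~\eqref{eq:tail} and~\eqref{eq:acc}, Lemma~\ref{lem:exact} applies with $G$ the set of walks with at most $\Gamma m^2$ steps. The resulting formula $Q_m$ satisfies~\eqref{eq:sg}, by~\eqref{eq:sgP} and the inequality $(2-2^{-M})(1+2^{-m-1})\le2-2^{-m}$. This completes the induction and the proof of Theorem~\ref{th:cub}.
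\end{proof}

\section{Long time horizons}\label{sec:long}

When $n$ is smaller than $t^2$, we concatenate independent copies of a cubature formula. Adding their errors would lose a factor of up to $t$. The next lemma avoids this loss. Every error term involves the noise matrices, and the total action of those matrices along a trajectory is limited by dissipation. The argument is a discrete form of Kato's method of smooth perturbations~\cite{Kat66}. We write $A_w=A_{i_1}\cdots A_{i_k}$.

\begin{lemma}\label{lem:kato}
There is $\beta=\beta(d)\ge1$ with the following property. Let the $A_i$ be skew-Hermitian with $\|A_i\|\le1$, let $s\ge1$, and put $\Psi=e^{s\calL(A)}$. Let $\Phi=\Psi+\sum_wc_wA_w$ be a contraction, where every word in the sum has at least two nonzero letters. If $\zeta=\sum_w|c_w|\beta^{|w|}\le c$, then $\|\Phi^k-\Psi^k\|\le C\zeta$ for all $k\ge1$.
\end{lemma}
\begin{proof}
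Write $L=\calL(A)$, and let the indices $i,j$ range over $1,\ldots,d$. We have $\|L\|\le d+1$ and $\Re\langle Ly,y\rangle=-\frac12\sum_j\|A_jy\|^2$. Consequently,
\begin{equation}\label{eq:diss}
\int_0^\infty\|A_je^{uL}y\|^2du\le\|y\|^2\,,\qquad\|A_j(\lambda-L)^{-1}A_i\|\le2\quad(\Re\lambda>0)\,.
\end{equation}
The first bound follows by differentiating $\|e^{uL}y\|^2$. For the second, note that $y=(\lambda-L)^{-1}A_ix$ satisfies $\frac12\sum_j\|A_jy\|^2\le\Re\langle A_ix,y\rangle\le\|x\|\,\|A_iy\|$.

Put $b=2d+12$. Define a row operator $X$ and a column operator $Y$, acting from and into the square-summable sequences of vectors, by
$$X=\big((2b)^{-p}L^pA_i\big)_{i,\,p\ge0}\,,\qquad Y=\big((2b)^{-q}A_jL^q\big)_{j,\,q\ge0}\,.$$
The identity $A_0^q=L^q-\sum_{l<q}A_0^{q-1-l}(\frac12\sum_iA_i^2)L^l$ shows that $A_jA_0^q=Z'Y$ with $\|Z'\|\le C^{q+1}$. Its mirror image gives $A_0^pA_i=XZ''$ with $\|Z''\|\le C^{p+1}$. Each $A_w$ in the sum has the form $A_0^pA_iA_{w'}A_jA_0^q$. So, for a suitable $\beta$,
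$$\Phi-\Psi=XZY\,,\qquad\|Z\|\le\zeta\,.$$

Apply the inequality $\|f(0)\|^2\le2\int_0^1(\|f\|^2+\|f'\|^2)$ to $f(u)=A_je^{(ls+u)L}L^qy$, sum over $l$, and use~\eqref{eq:diss}. Since $L^*$ has the same form as $L$, we obtain
\begin{equation}\label{eq:l2}
\sum_{l\ge0}\|Y\Psi^ly\|^2\le C\|y\|^2\,,\qquad\sum_{l\ge0}\|X^*\Psi^{*l}x\|^2\le C\|x\|^2\,.
\end{equation}

Let $R(z)=(1-z\Psi)^{-1}$. We claim that $\|YR(z)X\|\le C$ for $e^{-1}\le|z|<1$. The entries of this operator are $(2b)^{-p-q}A_jf(L)A_i$, where
$$f(\lambda)=\frac{\lambda^{p+q}}{1-ze^{s\lambda}}\,.$$
Take a rectangle around the origin with vertical sides $\Re\lambda=\pm(d+2)$. Place its horizontal sides at distances in $[d+2,d+2+2\pi]$ from the real axis, so that $ze^{s\lambda}$ is negative on them. On the boundary, $|f|\le2b^{p+q}$ and $\|(\lambda-L)^{-1}\|\le1$. Inside, $f$ has at most $Cs$ poles. They are simple, lie in $\Re\lambda>0$, and have residues of modulus at most $b^{p+q}/s$. The residue theorem for $f(\lambda)(\lambda-L)^{-1}$ and the second bound in~\eqref{eq:diss} give $\|A_jf(L)A_i\|\le Cb^{p+q}$. This proves the claim.

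For small $\zeta$ we can therefore write
$$(1-z\Phi)^{-1}-R(z)=zR(z)X\,\big(1-zZYR(z)X\big)^{-1}Z\;YR(z)\,,$$
where the inverse in the middle has norm at most $2$. The $k$-th Taylor coefficient of the left side is $\Phi^k-\Psi^k$. Pair it with unit vectors $x,y$, and apply Cauchy's formula on circles of radius tending to one. Cauchy--Schwarz, Parseval's identity and~\eqref{eq:l2} bound the result by $C\zeta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Averaging $Q_m$ with $\delta_{-1}Q_m$, we may assume that it is invariant under $\delta_{-1}$. Let $\pi$ be the concatenation of $k$ independent samples of $\delta_{\sqrt s}Q_m$, where $s=t/k$. By~\eqref{eq:walk}, its paths have $N\le n$ and $\ell\le\sqrt{nt}$ provided that
\begin{equation}\label{eq:budget}
\Gamma'km^2\le n\,,\qquad\Gamma'=(d+1)^2\Gamma\,.
\end{equation}

Since $U_\gamma(A)=\sum_wS_w(\gamma)A_w$, we have $L_\pi(A)=\Phi^k$ with $\Phi=e^{s\calL(A)}+\sum_wc_wA_w$. Here the $c_w$ are the coefficients of $\delta_{\sqrt s}(\EE_{Q_m}S-T)$. They vanish for words with no nonzero letter because the duration is fixed, and for words with exactly one nonzero letter by symmetry. By~\eqref{eq:tame}, there is $C_6\ge1$ such that
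\begin{equation}\label{eq:one}
\sum_w|c_w|\beta^{|w|}\le2\sum_{j>m}\Big(\frac{C_0\beta^2s}{j}\Big)^{j/2}\le\Big(\frac{C_6s}{m}\Big)^{m/2}\qquad\text{if }m\ge C_6s\,.
\end{equation}

First let $n\ge C't^2$, with $C'$ a large constant. Take $k=1$ and $m=\lfloor\sqrt{n/\Gamma'}\rfloor$. Then~\eqref{eq:one} bounds the error by $e^{-c\kappa(n,t)}$ for all matrices with $\|A_i\|\le1$.

Now let $2C't\le n<C't^2$, so that $\kappa(n,t)\le Cn/t$. Take $k=\lceil C't^2/n\rceil$. Then $1\le n/(2C't)\le s\le n/(C't)$. Let $m=\lceil C_7s\rceil$, where $C_7$ is large enough that~\eqref{eq:one} and Lemma~\ref{lem:kato} give $\Delta(\pi)\le e^{-m}$. The lemma applies because $\Phi$ is an average of unitary matrices. The constant $C_7$ does not depend on $C'$, so we may assume $C'\ge4\Gamma'C_7^2$. This gives~\eqref{eq:budget}. Since $m\ge cn/t$, the proof is complete.
\end{proof}

\section{Random product formulas}\label{sec:gates}

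With staircase steps, $U_\gamma(A)$ is a product of exponentials of the individual matrices $A_i$. Theorem~\ref{th:main} then determines the cost of a natural simulation task. For Hermitian matrices $H_0,\ldots,H_d$ of norm at most one, consider the Lindblad equation
$$\dot\varrho=-i[H_0,\varrho]-\frac12\sum_{j=1}^d[H_j,[H_j,\varrho]]\,.$$
A \emph{random product formula} for time $t$ is a random finite sequence of gates $e^{-i\theta H_j}$. We require it to be universal, meaning that the law of the indices and angles does not depend on the matrices. We also require it to run forward in time, meaning that the angles attached to $H_0$ are nonnegative and sum to $t$. Its error is the distance between the averaged channel and the solution map at time $t$, maximized over all $H_0,\ldots,H_d$ of all sizes.

\begin{corollary}
Let $t\ge1$ and $0<\epsilon\le c$, and measure the error in the operator norm induced by the Hilbert--Schmidt norm. The least expected number of gates in a random product formula with error at most $\epsilon$ is within constant factors of
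$$n_*=t\log\frac1\epsilon+\bigg(\frac{\log(1/\epsilon)}{\log\big(e+t^{-1}\log(1/\epsilon)\big)}\bigg)^2\,.$$
The upper bound holds for every realization. If also $\epsilon\le1/t$, the same is true in the diamond norm.
\end{corollary}
\begin{proof}
Considering the cases $\log(1/\epsilon)\le t$ and $\log(1/\epsilon)>t$ separately shows that $\kappa(n_*,t)$ is comparable to $\log(1/\epsilon)$. Moreover, $\kappa(Kn,t)\ge\sqrt K\,\kappa(n,t)$ for $K\ge1$.

For the lower bound, let $A_j$ be $2\times2$ skew-Hermitian matrices of norm at most one, and take the $3\times3$ matrices $H_j=iA_j\oplus0$. The gate sequence defines a random polygon with one side per gate. On matrices supported on the first two entries of the third column, the averaged channel acts as $L_\pi(A)$ and the solution map as $e^{t\calL(A)}$. So the error in either norm is at least the $2\times2$ supremum in~\eqref{eq:Delta}. Let $n$ be the larger of $t$ and the expected number of gates. Then~\eqref{eq:lower} gives $n\ge cn_*$, and $cn_*>t$ for small $\epsilon$.

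For the upper bound, put $A_0=-\frac i4[H_0,\cdot]$ and $A_j=-\frac i2[H_j,\cdot]$. These operators are skew-Hermitian for the Hilbert--Schmidt inner product, and their norms are at most one in both senses. Apply~\eqref{eq:upper} with staircase steps, duration $4t$ and $n=Cn_*$. The estimate~\eqref{eq:one} also bounds the error of one factor in the diamond norm. There are at most $4t$ factors and each is a channel, so the total diamond error is at most $4t\,e^{-c\kappa(n,4t)}$. This suffices when $\epsilon\le1/t$.
\end{proof}

\begin{remark}
These formulas use no ancillas and no signed averaging. General Lindblad equations can be simulated at cost $O(t\,\mathrm{polylog}(t/\epsilon))$ with ancillas~\cite{CW17}, whereas sampling methods of fixed order, such as~\cite{BM24}, have cost polynomial in $1/\epsilon$. The corollary is consistent with Sheng's theorem~\cite{She89} that positive combinations of forward splittings have order at most two. That theorem concerns products of the semigroups generated by $A_0$ and $A_j^2$, while our factors are the groups generated by the $A_j$, with dependent signs.
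\end{remark}

\begin{remark}
The lower bounds use the drift matrix $A_0$ and the monotonicity of time in an essential way. We leave open the driftless problem, in which $A_0=0$ and $d\ge2$. For $t=1$ and paths of length at most $a$, with $a$ large, the optimal error for the Laplace transform then lies between $e^{-Ca^2\log a}$, by~\cite{PW20}, and $e^{-ca\log a}$, by Theorem~\ref{th:main}. We do not know whether either bound is the truth.
\end{remark}

\end{document}
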